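# How many inducing frequencies? Exact exponents for locally stationary Gaussian kernels with Gaussian inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational Fourier features summarize a harmonizable Gaussian process by samples of its Fourier transform. We determine how many optimally placed frequencies are needed to explain a fixed share of the prior variance as the dimension $D$ grows. For a locally stationary Gaussian kernel and Gaussian inputs, with diagonal parameters and bounded scale ratios, we compute the logarithm of this number up to $o(D)$. Every coordinate contributes strictly more than it does for inducing points. If a Gaussian window is applied before the transform, the excess vanishes exactly when the window is no wider than the square root of the input density. The separation extends to harmonizable mixture kernels with diagonal envelopes, scales in a fixed range, and subexponential size and conditioning. Under Gaussian inputs with bounded diagonal covariance, any $m$ inducing frequencies can then be replaced by $\lceil me^{-cD}\rceil$ inducing points, with an exponentially small loss.

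## 1 INTRODUCTION

Sparse Gaussian process (GP) inference passes the information in a dataset through $m$ inducing variables. These may be function values (Titsias, 2009) or other linear functionals, such as windowed Fourier coefficients (Lázaro-Gredilla and Figueiras-Vidal, 2009). The usefulness of a family of functionals depends on how small $m$ can be.

Shen, Heinonen and Kaski (2019) introduced harmonizable mixture kernels (HMKs), whose sample paths decay and so have a true Fourier transform. Their variational Fourier features (VFF) sample this transform at learnable *inducing frequencies*. They propose VFF as a replacement for inducing points, and count the absence of a blurring window as an advantage. Their experiments are in one and two dimensions, and they do not bound $m$.

A grid of frequencies is exponentially large in $D$, but learned frequencies need not form a grid. The lower bounds of Burt et al. (2020) rest on eigenvalues. Such bounds hold for all inducing variables alike, so they cannot separate frequencies from points.

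| Inducing variables | Exponent per coordinate | Optimal exponent |
|---|---|---|
| Arbitrary linear functionals | $H_d$ | ✓ |
| Points | $H_d$ | ✓ |
| Frequencies, window width $W_d\le\sqrt2\sigma_d$ | $H_d$ | ✓ |
| Frequencies, window width $W_d>\sqrt2\sigma_d$ | $F_d>H_d$ | ✗ |
| Frequencies, no window (VFF) | $F_d>H_d$ | ✗ |

*Table 1: Summary of Theorem 1 and its corollary, for a locally stationary Gaussian kernel and Gaussian inputs with standard deviations $\sigma_d$. The first two rows follow from standard arguments.*

This paper finds the limit of what learning the frequencies can achieve. Its contributions are:

- We compute the exact exponent for the number of inducing frequencies, for one diagonal Gaussian component with Gaussian inputs. At any smaller exponent, the explained share is exponentially small.
- In the same setting, we find the critical window width at which frequencies become as efficient as the best linear functionals.
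- We prove an exponential separation from inducing points for well-conditioned diagonal HMKs with Gaussian inputs. We also give a weaker bound that holds at every input and allows non-diagonal envelopes.

## 2 INDUCING FREQUENCIES

This section fixes the model and the measure of quality. Processes are centered, circular complex GPs, and logarithms are natural.

### 2.1 Explained variance

**Definition 1.** Given an input distribution, the *share explained* by inducing variables $\mathbf u$ is
$$r(\mathbf u)=\frac{\mathbb E_x\operatorname{Var}\big(\mathbb E[f(x)\mid\mathbf u]\big)}{\mathbb E_x\,k(x,x)}.$$

Thus $1-r$ is the expected trace term $\operatorname{tr}(\mathbf K_{ff}-\mathbf K_{fu}\mathbf K_{uu}^{-1}\mathbf K_{uf})$ of Titsias (2009), divided by $\mathbb E\operatorname{tr}\mathbf K_{ff}$. This term governs the quality of inference. In real GP regression with noise variance $\sigma_y^2$ and outputs drawn from the prior, the expected divergence from the exact posterior lies between $1/(2\sigma_y^2)$ and $1/\sigma_y^2$ times the trace term (Burt et al., 2020).

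### 2.2 Locally stationary Gaussian kernels

The building block of an HMK is
$$k_{\rm LSG}(x,x')=e^{-2\pi^2\tilde x^\top\Sigma_1\tilde x}\,e^{-2\pi^2(x-x')^\top\Sigma_2(x-x')},\qquad \tilde x=\tfrac12(x+x').$$
With $\Sigma_1=\operatorname{diag}(1/(2\pi^2L_d^2))$ and $\Sigma_2=\Sigma_1/4+\operatorname{diag}(1/(4\pi^2\ell_d^2))$, it becomes
$$k(x,x')=w(x)w(x')\prod_{d=1}^De^{-(x_d-x_d')^2/(2\ell_d^2)},\qquad w(x)=\prod_{d=1}^De^{-x_d^2/(2L_d^2)}.\tag{1}$$
We take inputs $x\sim\mathcal N(0,\operatorname{diag}\sigma_d^2)$ with $\sigma_d\ge0$, and features
$$u_\omega=\int f(x)\,e^{-\sum_dx_d^2/(2W_d^2)}\,e^{-2\pi \mathrm i\omega^\top x}\,dx,\qquad\omega\in\mathbb R^D.\tag{2}$$
Here $L_d,W_d\in(0,\infty]$ are not both infinite. The choice $W_d=\infty$ gives VFF. The choice $L_d=\infty$ gives windowed features for the stationary squared exponential kernel.

Let $m_{\rm lin}(\varepsilon)$, $m_{\rm pt}(\varepsilon)$ and $m_{\rm freq}(\varepsilon)$ be the least numbers of linear functionals, function values and features (2), respectively, that achieve $r\ge1-\varepsilon$. For a real process with kernel (1), observing $u_\omega$ also reveals $u_{-\omega}$, which changes $m_{\rm freq}$ by at most a factor of two.

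## 3 EXACT EXPONENTS

This section states the main result. Complete proofs are in the supplementary materials.

### 3.1 The number of inducing variables

Define
$$R_d^{-2}=L_d^{-2}+W_d^{-2},\qquad \tau_d^{-2}=\sigma_d^{-2}+2L_d^{-2},$$
with $\tau_d=0$ if $\sigma_d=0$. So $R_d$ is the combined width of envelope and window, and $\tau_d$ is the spread of the inputs after weighting by the prior variance. Put
$$U_d=\frac{\ell_d^2+2R_d^2}{\ell_d^2},\quad V_d=\frac{\ell_d^2+4\tau_d^2}{\ell_d^2+2R_d^2},\quad y_d=\frac{\sqrt{U_dV_d}-1}2,\quad n_d=\frac{U_d+V_d-2}4.$$
Then $U_d>1$, $U_dV_d\ge1$ and $0\le y_d\le n_d$. With $0\log0=0$, let
$$g(y)=(y+1)\log(y+1)-y\log y,$$
$$\Phi(n,y)=\tfrac12(n-y)\log(n-y)+\tfrac12(n+y+1)\log(n+y+1)-n\log n.$$
The two exponents are $H=\sum_dH_d$ and $F=\sum_dF_d$, where
$$H_d=g(y_d),\qquad F_d=\begin{cases}g(y_d),&V_d\ge1,\\ \Phi(n_d,y_d),&V_d<1.\end{cases}$$

**Theorem 1.** *Fix $C>0$ and $\varepsilon\in(0,1)$. In the model of Section 2.2, suppose that $R_d,\tau_d\le C\ell_d$ for all $d$. Then, uniformly over such parameters as $D\to\infty$:*

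1. *Both $\log m_{\rm lin}(\varepsilon)$ and $\log m_{\rm pt}(\varepsilon)$ equal $H+O(\sqrt D)$.*
2. *$\log m_{\rm freq}(\varepsilon)=F+o(D)$.*

*Moreover, there is $K=K(C)$ such that for every $D$ and $\Delta>0$, any $m\le e^{F-\Delta}$ frequencies satisfy*
$$r\le\exp\Big(-\frac{\Delta^2}{2(KD+\Delta)}\Big).\tag{3}$$

*Proof sketch.* The features (2) correspond to translates of one Gaussian in $L^2(\mathbb R^D)$, and $r$ is the trace of a covariance operator on their span. Each translate splits isometrically into a product of three Gaussians. A rank argument then bounds the trace of an auxiliary form on the span by $m$, wherever the frequencies lie. Complex interpolation between that form and the covariance operator gives (3). The matching designs place frequencies along random lines and planes through the origin. See Sections 1–4 of the supplement. ∎

### 3.2 The critical window

**Corollary.** *We have $F_d=H_d$ if $W_d^2\le2\sigma_d^2$, and $F_d>H_d$ otherwise. In particular, $F_d>H_d$ for VFF.*

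*Proof.* The condition $V_d\ge1$ reads $R_d^2\le2\tau_d^2$, which is equivalent to $W_d^2\le2\sigma_d^2$. Dropping the index, substitution gives $\Phi(y(y+1),y)=g(y)$ and $n-y(y+1)=(U-1)(1-V)/4$. For $V<1$, integrating $\partial\Phi/\partial n$ therefore gives
$$F_d-H_d=\frac12\int_{y(y+1)}^{n}\log\Big(1+\frac{z-y(y+1)}{z^2}\Big)\,dz>0.\qquad∎$$

The critical window is proportional to the square root of the input density, whatever the kernel parameters. The envelope cannot take its place, because narrowing the envelope also narrows the region that carries the variance.

### 3.3 An example

Take $L_d=2\ell$, $\ell_d=\ell$ and $\sigma_d=\sigma$. The formulas give the following growth factors per dimension.

| $\sigma/\ell$ | 0 | 1/2 | 1 | 2 |
|---|---|---|---|---|
| Points, $e^{H_d}$ | 1 | 1.68 | 2.48 | 3.33 |
| VFF, $e^{F_d}$ | 2.48 | 2.62 | 2.92 | 3.42 |

## 4 HARMONIZABLE MIXTURES

This section turns to the full kernel family,
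$$k(x,x')=\sum_{p=1}^Pk_p(x-x_p,x'-x_p),$$
$$k_p(x,x')=k_{\rm LSG}(\gamma_p\circ x,\gamma_p\circ x')\;\phi_p(x)^\top B_p\overline{\phi_p(x')}.$$
Here $\phi_p(x)=(e^{2\pi \mathrm i\mu_{pq}^\top x})_{q\le Q_p}$, $B_p\succeq0$, and $\gamma_p$ has positive entries. The process is $\sum_pf_p(x-x_p)$ with independent $f_p$. Following Shen et al. (2019), the inducing variables are $m_p$ values of each Fourier transform $\hat f_p$, and $m=\sum_pm_p$.

### 4.1 Replacing frequencies by points

**Theorem 2.** *Fix $C\ge1$. In each dimension $D$, take an HMK and an input distribution such that:*

- *each scaled factor $k_{\rm LSG}(\gamma_p\circ x,\gamma_p\circ x')$ has the form (1), with all $\ell_d,L_d\in[1/C,C]$;*
- *$P$, $\max_pQ_p$ and the largest condition number of the $B_p$ are $e^{o(D)}$;*
- *the inputs are Gaussian with diagonal covariance and all $\sigma_d\le C$.*

*There is $c=c(C)>0$ such that the following holds for all large $D$. If $m$ inducing frequencies explain a share $r$, then some $\lceil me^{-cD}\rceil$ inducing points explain at least $r-e^{-cD}$.*

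*Proof.* See Section 5 of the supplement. ∎

The input mean, the shifts $x_p$ and the frequencies $\mu_{pq}$ are unrestricted.

### 4.2 A bound at every input

**Theorem 3.** *Take any HMK with $4\Sigma_2\succ\Sigma_1\succ0$, and let $U_1,\dots,U_D$ be the eigenvalues of $4\Sigma_1^{-1}\Sigma_2$. For all inducing frequencies and every $x\in\mathbb R^D$,*
$$\operatorname{Var}\big(\mathbb E[f(x)\mid\mathbf u]\big)\le k(x,x)\,\max_p(m_pQ_p)\prod_{d=1}^D\frac{2\sqrt{U_d}}{1+U_d}.$$

*Proof.* See Section 5 of the supplement. ∎

### 4.3 Connection to previous work

The eigenvalues behind part 1 of Theorem 1 are classical (Zhu et al., 1998), and the near-optimality of inducing points is known (Burt et al., 2020). We include that part as the baseline. Jawaid et al. (2026) use regular Fourier features to approximate harmonizable kernels themselves, which is a different task from conditioning on Fourier samples.

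The closest lower-bound technique comes from quadrature. Vybíral (2020) proved that $M\circ\overline M\succeq m^{-1}(\operatorname{diag}M)(\operatorname{diag}M)^\top$ for positive semidefinite $m\times m$ matrices, and Khare (2021) refined this by a trace argument. Hinrichs et al. (2021) used the inequality to obtain product-form lower bounds for a single functional. Since $f(x)$ is an integral of $\hat f$, Theorem 3 is a bound of their type.

Theorem 1 concerns a whole distribution of functionals. It needs an operator version of Vybíral's inequality (Lemma 2), and an interpolation step to make the exponent sharp. Complex interpolation is a familiar tool for entropy inequalities (Beigi, 2013).

In quantum optics, our Gaussian atoms are coherent states and our covariance operators are squeezed thermal states. The condition $V\ge1$ is the usual criterion for such a state to be a mixture of coherent states. Marshall and Anand (2023) use nearly coincident coherent states to approximate states of bounded degree, as we do. Cottier and Chabaud (2026) give lower bounds on coherent state rank for single-mode states and for finite superpositions of multimode Fock states. The exponential bounds of Wei et al. (2026) concern non-Gaussian targets. To our knowledge, the exponent $\Phi$ and the window threshold are new.

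## 5 CONCLUSION

In the Gaussian settings above, no placement of unwindowed frequencies matches the exponent of inducing points. For a single component, a window adapted to the input density removes the whole gap.

The results have limits. For mixtures we prove a separation but not an exact exponent. The upper bounds concern a fixed share of the variance and do not make the posterior divergence vanish. The designs attaining $F$ use nearly coincident frequencies, and we make no claim about their numerical stability.

# Supplementary materials

Inner products are linear in the first argument. The letter $K$ denotes constants that depend only on $C$ and may change from line to line.

## 1 A Hilbert space model

Let $h_\alpha$ be the orthonormal Hermite functions. For $a\in\mathbb C^D$, define the *atom*
$$e_a(\xi)=\sum_\alpha\frac{a^\alpha}{\sqrt{\alpha!}}h_\alpha(\xi)=\prod_d\pi^{-1/4}e^{-\xi_d^2/2+\sqrt2a_d\xi_d-a_d^2/2}.$$
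Then $\langle e_a,e_{a'}\rangle=\exp(\sum_da_d\bar a_d')$. We call the atom *real* if $a\in\mathbb R^D$. Translations and modulations are unitary and map atoms to multiples of atoms. Let $Nh_\alpha=|\alpha|h_\alpha$, so that $z^Ne_a=e_{za}$.

Put $\kappa_d^2=2/(\ell_d^2+2R_d^2)$ and
$$\psi_x(\xi)=\prod_d(\pi U_d)^{-1/4}e^{-\xi_d^2/(2U_d)+\mathrm i\kappa_dx_d\xi_d}.$$
These unit vectors satisfy $w(x)w(x')\langle\psi_x,\psi_{x'}\rangle=k(x,x')$. So $f(x)\mapsto w(x)\psi_x$ extends to an isometry, under which conditioning becomes orthogonal projection. The image of $u_\omega$ is proportional to
$$\prod_d\exp\big(-\xi_d^2/(2U_d)-R_d^2(\kappa_d\xi_d-2\pi\omega_d)^2/2\big).$$
Since $1/U_d+R_d^2\kappa_d^2=1$, this is a multiple of $e_a$ with $a_d=\sqrt2\pi R_d^2\kappa_d\omega_d$. Hence frequencies correspond exactly to real atoms.

Weighting the input law by $w^2$ gives $\mathcal N(0,\operatorname{diag}\tau_d^2)$. Let $\rho=\mathbb E\,\psi_x\psi_x^*$ under this law. If $\Pi$ projects onto the span of the inducing variables, then
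$$r=\operatorname{tr}(\Pi\rho),\qquad\rho=\bigotimes_d\rho_{U_d,V_d},$$
where $\rho_{U,V}$ has integral kernel
$$(\pi U)^{-1/2}\exp\Big(-\frac{(\xi+\xi')^2}{4U}-\frac{V(\xi-\xi')^2}4\Big).$$

We use three standard facts about these one-dimensional operators, valid for $UV\ge1$.

**Spectrum.** The unitary dilation $(S_s\varphi)(\xi)=s^{-1/4}\varphi(\xi/\sqrt s)$ satisfies $S_s\rho_{U,V}S_s^*=\rho_{sU,V/s}$. Put $s=\sqrt{U/V}$, $\nu=\sqrt{UV}$ and $\lambda=(\nu-1)/(\nu+1)=y/(y+1)$. Mehler's formula gives
$$\rho_{U,V}=(1-\lambda)S_s\lambda^NS_s^*,\qquad 0^0=1.\tag{4}$$

**Moments.** A positive operator $\rho$ of trace one gives $N$ a distribution, with $\Pr(N=i)=\operatorname{tr}(\rho\,1\{N=i\})$. Under $\rho_{U,V}$,
$$\mathbb EN=\frac{U+V-2}4=n,\qquad\operatorname{Var}N=\frac{U^2+V^2-2}8\le2n(n+1).\tag{5}$$
Means and variances add over tensor products.

**Matrix elements.** A Gaussian integral in the variables $\xi\pm\xi'$ gives
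$$\langle\rho_{U,V}e_a,e_{a'}\rangle=\frac{2}{\sqrt{(U+1)(V+1)}}\exp\Big(\eta a\bar a'+\frac\beta2(a^2+\bar a'^2)\Big),\tag{6}$$
where $\eta=\frac U{U+1}-\frac1{V+1}\ge0$ and $\beta=\frac1{V+1}-\frac1{U+1}$. In particular, $\eta+\beta=\frac{U-1}{U+1}$.

## 2 Proof of Theorem 1: points and linear functionals

The first lemma is a standard form of Maurey's sampling argument.

**Lemma 1.** *Let $v$ be a random unit vector, let $\Omega=\mathbb E\,vv^*$, and let $\Pi$ project onto the span of $m$ independent copies of $v$. Then $\mathbb E(I-\Pi)\preceq(I+m\Omega)^{-1}$. In particular, if $\Omega$ has eigenvalues $p_j$, some realization satisfies*
$$1-\operatorname{tr}(\Pi\Omega)\le\sum_j\min(p_j,1/m).\tag{7}$$

*Proof.* Given $\psi$, put $h=m(I+m\Omega)^{-1}\psi$. The vector $m^{-1}\sum_l\langle h,v_l\rangle v_l$ lies in the span. Its mean squared distance from $\psi$ is at most
$$\|\psi-\Omega h\|^2+\langle\Omega h,h\rangle/m=\langle(I+m\Omega)^{-1}\psi,\psi\rangle.$$
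Taking the trace against $\Omega$ gives (7). ∎

By (4), the eigenvalues of $\rho$ are $p_j=\prod_d(1-\lambda_d)\lambda_d^{j_d}$. Draw $j$ with probability $p_j$ and set $Z=-\log p_j$. Then $Z$ is a sum of independent nonnegative variables $Z_d$ with $\mathbb EZ_d=g(y_d)$ and
$$\mathbb Ee^{Z_d/2}=\frac{\sqrt{1-\lambda_d}}{1-\sqrt{\lambda_d}}\le K.$$
Bernstein's inequality gives
$$\Pr(|Z-H|>\Delta)\le2e^{-\Delta^2/(K(D+\Delta))}.\tag{8}$$

Any $m$ functionals explain at most the sum of the $m$ largest eigenvalues, so
$$r\le\Pr(Z<H-\Delta)+me^{-H+\Delta}.$$
By (7) with $v=\psi_x$, some $m$ points achieve
$$1-r\le\Pr(Z>H+\Delta)+e^{H+\Delta}/m.\tag{9}$$
Taking $\Delta$ to be a large multiple of $\sqrt D$ proves part 1.

## 3 Proof of Theorem 1: the lower bound for frequencies

Throughout this section, $\Pi$ projects onto the span $\mathcal E$ of $m$ atoms, which may be complex. The bounds therefore also hold when $\rho$ is conjugated by a translation or modulation.

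### 3.1 A trace inequality

**Lemma 2.** *Let $\eta\in[0,1]^D$, and define a linear map on $\mathcal E$ by*
$$\Gamma e_a=\exp\Big(\frac12\sum_d(1-\eta_d)a_d^2\Big)\,e_{\sqrt\eta\circ a}.$$
*Then $\sum_k\|\Gamma\varphi_k\|^2\le m$ for every orthonormal basis $(\varphi_k)$ of $\mathcal E$.*

*Proof.* Put $\chi_d=\sqrt{(1-\eta_d)/2}$. The map
$$\iota e_a=e_{\sqrt\eta\circ a}\otimes e_{\chi\circ a}\otimes e_{\chi\circ a}$$
preserves inner products, so it extends to an isometry on $\mathcal E$. Write tensors in the Hermite basis. Summing over equal values of the last two indices sends $\iota\varphi$ to $\Gamma\varphi$, because $\sum_\alpha(\chi\circ a)^{2\alpha}/\alpha!=\exp(\sum_d\chi_d^2a_d^2)$.

Let $h=\sum_k\|\Gamma\varphi_k\|^2$, and consider the four-index tensor
$$M=\sum_k\overline{\Gamma\varphi_k}\otimes\iota\varphi_k.$$
Expanding each $\varphi_k$ in the atoms writes $M$ as a sum of $m$ elementary tensors. Regard $M$ as a matrix whose rows are indexed by the first and third indices, and whose columns are indexed by the second and fourth. Its rank is at most $m$, and its trace is $h$. Since the $\iota\varphi_k$ are orthonormal, its squared Hilbert–Schmidt norm is also $h$. The inequality $|\operatorname{tr}M|^2\le\operatorname{rank}(M)\|M\|_{\rm HS}^2$ gives $h^2\le mh$. ∎

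### 3.2 An analytic family

We work in one coordinate and drop its index. For parameters $t,b\in(0,1]$ with $b\ge\lambda$, define
$$X(\zeta)=\sqrt{1-\lambda}\;t^{(\zeta-1)N/2}\,S_s\,\Lambda(\zeta),\qquad\Lambda(\zeta)h_j=\lambda^{j/2}b^{(\zeta-1)j/2}h_j.$$
The operator $\Lambda(\zeta)$ is a contraction for $\operatorname{Re}\zeta\ge0$. The left factor may be unbounded, but the formal adjoint $X(\zeta)^*$ is defined on all atoms. By (4), $X(1)X(1)^*=\rho_{U,V}$.

**Lemma 3.** *One can choose $t$, $b$, $A>0$ and $\eta\in[0,1]$ so that*
$$\langle X(0)^*e_a,X(0)^*e_{a'}\rangle=A\exp\Big(\eta a\bar a'+\frac{1-\eta}2(a^2+\bar a'^2)\Big),\tag{10}$$
$$F_d=-\log A-n\log t-y\log b.\tag{11}$$

*Proof.* If $V\ge1$, then $\lambda>0$. Take $t=1$ and $b=\lambda$, so that $X(0)=\sqrt{1-\lambda}\,S_s$. Then (10) holds with $A=1-\lambda$ and $\eta=1$, and the right side of (11) is $g(y)$.

If $V<1$, take
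$$t=\frac{U+V-2}{U-V},\qquad b=\frac{\sqrt U-\sqrt V}{\sqrt U+\sqrt V},\qquad A=\frac2{\sqrt U+\sqrt V}.$$
Since $b=(s-1)/(s+1)$ and $s>\nu\ge1$, we have $\lambda<b\le t<1$. Set
$$U'=\frac{U-1}{1-V},\qquad V'=\frac{V}{U}U'.$$
This pair has the same dilation parameter $s$. Its other parameters in (4) are $\nu'=(s\nu-1)/(s-\nu)\ge1$ and $\lambda'=\lambda/b$. The left side of (10) is therefore
$$\frac{1-\lambda}{1-\lambda'}\,\big\langle\rho_{U',V'}e_{a/\sqrt t},e_{a'/\sqrt t}\big\rangle.$$

Apply (6). Its two coefficients are nonnegative, because $U'\ge V'$, and their sum is $(U'-1)/(U'+1)=t$. Dividing them by $t$ gives the exponent in (10). The prefactor is
$$\frac{1-\lambda}{1-\lambda'}\cdot\frac2{\sqrt{(U'+1)(V'+1)}}=\frac{\sqrt U-\sqrt V}{\sqrt U(1-V)}\cdot\frac{2\sqrt U(1-V)}{U-V}=A.$$

Finally, $n-y=(\sqrt U-\sqrt V)^2/4$ and $n+y+1=(\sqrt U+\sqrt V)^2/4$. Hence
$$A^2=\frac1{n+y+1},\qquad b^2=\frac{n-y}{n+y+1},\qquad t^2=\frac{n^2}{(n-y)(n+y+1)}.$$
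Substituting these into the right side of (11) gives $\Phi(n,y)$. ∎

To evaluate the family to the right of $\zeta=1$, draw a pair $(i,j)$ with probability $(1-\lambda)\lambda^j|\langle S_sh_j,h_i\rangle|^2$. Then $i$ has the moments (5), and $j$ is geometric with mean $y$. Set $Y=-i\log t-j\log b\ge0$. For $\theta>0$,
$$\|X(1+\theta)\|_{\rm HS}^2=\mathbb Ee^{-\theta Y},\qquad\mathbb EY=F_d+\log A.\tag{12}$$

We also have $\mathbb EY^2\le Kb\log^2b\le K$. If $V\ge1$, this follows from $t=1$ and $\mathbb Ej^2=y(2y+1)\le K\lambda$. If $V<1$, it follows from (5), from $t\ge b$, and from $y\le n=tb(n+y+1)\le Kb$.

### 3.3 Interpolation

Now let $X(\zeta)=\bigotimes_dX_d(\zeta)$. Interpret $\Pi X(\zeta)$ as the adjoint of the finite-rank operator $X(\zeta)^*\Pi$, and put
$$G(\zeta)=\operatorname{tr}\big(X(1)^*\,\Pi X(\zeta)\big),\qquad0\le\operatorname{Re}\zeta\le1+\theta.$$
The factors $t_d^{(\zeta-1)N/2}$ rescale the parameters of the $m$ atoms by bounded entire functions of $\zeta$. The contractions $\Lambda_d(\zeta)$ are strongly continuous on the strip and holomorphic inside it. So $G$ is bounded and continuous on the strip and holomorphic inside. Moreover,
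$$G(1)=r,\qquad|G(\zeta)|\le\sqrt r\,\|\Pi X(\zeta)\|_{\rm HS}.$$

Changing $\operatorname{Im}\zeta$ multiplies $X(\zeta)$ on both sides by unitaries, and the left unitary maps atoms to atoms. On the line $\operatorname{Re}\zeta=0$ we thus have $\|\Pi X(\zeta)\|_{\rm HS}=\|X(0)^*\Pi'\|_{\rm HS}$, where $\Pi'$ projects onto the span of $m$ other atoms. By (10) and Lemma 2,
$$\|\Pi X(\zeta)\|_{\rm HS}^2\le m\prod_dA_d.$$
On the line $\operatorname{Re}\zeta=1+\theta$, (12) bounds the same quantity by $\prod_d\mathbb Ee^{-\theta Y_d}$. Hadamard's three-lines theorem at $\zeta=1$ gives
$$r^{1+\theta}\le\Big(m\prod_dA_d\Big)^{\theta}\prod_d\mathbb Ee^{-\theta Y_d}.\tag{13}$$

Since $Y_d\ge0$, we have $\log\mathbb Ee^{-\theta Y_d}\le-\theta\,\mathbb EY_d+\theta^2K/2$. With (12), this yields
$$(1+\theta)\log r\le\theta(\log m-F)+\theta^2KD/2.$$
The choice $\theta=\Delta/(KD)$ proves (3), and hence $\log m_{\rm freq}\ge F-O(\sqrt D)$.

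Bounding the last product in (13) by one and letting $\theta\to\infty$ also gives
$$r\le m\prod_dA_d.\tag{14}$$

## 4 Proof of Theorem 1: the upper bound for frequencies

Fix $\delta>0$, and let $\gamma>0$ be small in terms of $\delta$ and $C$. Put all coordinates with $V_d\ge1$ into one block. Divide the others into blocks within which $(U_d,V_d)$ varies by at most $\gamma$. The number of blocks is at most some $T=T(\delta,C)$.

We prove the following claim for every $\varepsilon'>0$.

> For a block of $B$ coordinates, some set of at most $K'\exp(\sum_{d\in\rm block}F_d+\delta B)$ real atoms explains a share $1-\varepsilon'$. Here $K'$ depends only on $\delta,\varepsilon',C$.

Taking the Cartesian product of these sets multiplies both their sizes and their shares. With $\varepsilon'=\varepsilon/T$ we get $\log m_{\rm freq}\le F+\delta D+O(1)$. As $\delta$ is arbitrary, the claim completes the proof of part 2.

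Below, $\rho$ and $F$ refer to the block. We repeatedly use a limiting principle. If every vector of a finite-dimensional space $\mathcal E$ is a limit of vectors from spaces $\mathcal E_h$, then $\liminf_h\operatorname{tr}(\Pi_h\rho)\ge\operatorname{tr}(\Pi\rho)$. Indeed, $\limsup_h\operatorname{dist}(\psi,\mathcal E_h)\le\operatorname{dist}(\psi,\mathcal E)$ for each eigenvector $\psi$ of $\rho$. So derivatives of atoms can be replaced by finite differences with arbitrarily small loss.

### 4.1 Blocks of bounded size

By (5) and Markov's inequality, the space $\{N\le i_0\}$ with $i_0=\lceil KB/\varepsilon'\rceil$ explains at least $1-\varepsilon'/3$. It is spanned by derivatives of $e_a$ at $a=0$, so a grid of $(i_0+1)^B$ real atoms suffices. This proves the claim for bounded $B$. From now on $B$ is large.

### 4.2 The block with $V_d\ge1$

In each coordinate, translate $h_0$ by an $\mathcal N(0,(U_d-1)/2)$ variable, and modulate it by an independent angular frequency with law $\mathcal N(0,(V_d-1)/2)$. The result is a normalized complex atom $v$. Comparing integral kernels shows that $\mathbb E\,vv^*=\rho$. As in (9), $\exp(F+O(\sqrt B))$ such atoms explain $1-\varepsilon'/3$.

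To make the atoms real, let $\Theta=1\{N\le i_0\}$ with $i_0$ as above. Since
$$\|\psi-\Theta\varphi\|^2\le\|\psi-\varphi\|^2+\|(I-\Theta)\psi\|^2,$$
replacing each $e_a$ by $\Theta e_a$ loses at most $\varepsilon'/3$.

Write $a=a'+\mathrm ia''$ with $a',a''$ real. The degree-$i$ part of $e_a$ is a homogeneous polynomial of degree $i$ in $a$. Hence $\Theta e_a$ is a combination of the derivatives of order at most $i_0$ of $(z,z')\mapsto e_{za'+z'a''}$ at the origin. Finite differences use $(i_0+1)^2$ real atoms for each $a$. This polynomial factor is absorbed by $e^{\delta B}$.

### 4.3 Blocks with $V_d<1$

**Random lines.** For a unit vector $v\in\mathbb R^B$, expand
$$e_{zv}=\sum_i\frac{z^i}{\sqrt{i!}}\,h_{i,v}.$$
Then $h_{i,v}$ lies in $\mathcal H_i=\{N=i\}$, and $\langle h_{i,v},h_{i,v'}\rangle=(v^\top v')^i$.

Recall the decomposition $\mathcal H_i=\bigoplus_j\mathcal H_{i,j}$, where $0\le j\le i$ and $j\equiv i\pmod2$. The space $\mathcal H_{i,j}$ consists of a fixed radial function times the spherical harmonics of degree $j$. For fixed $i$, these spaces are inequivalent irreducible representations of $O(B)$. Let $J$ act as $j$ on $\mathcal H_{i,j}$. It commutes with $N$ and with isotropic dilations, and $J\le N$.

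Let $v$ be uniform on the sphere and put $\Omega_i=\mathbb E\,h_{i,v}h_{i,v}^*$. By Schur's lemma, $\Omega_i$ is a scalar $\mu_{i,j}$ on $\mathcal H_{i,j}$. The equivariant map $\varphi\mapsto(v\mapsto\langle\varphi,h_{i,v}\rangle)$ is injective and intertwines $\Omega_i$ with the integral operator with kernel $(v^\top v')^i$. The Funk–Hecke formula gives
$$\mu_{i,j}=\frac{i!\;\Gamma(B/2)}{2^i\,\big(\tfrac{i-j}2\big)!\;\Gamma\big(\tfrac{B+i+j}2\big)},$$
where $\Gamma$ now denotes the gamma function. By Stirling's formula, uniformly for $i\le KB$,
$$-\log\mu_{i,j}=B\,\Phi(i/B,j/B)+O(\log B).\tag{15}$$

**Typical degrees.** Let $n_0,y_0,s_0$ be the parameters of one coordinate of the block. By (5), $N$ has mean $B(n_0+O(\gamma))$ and variance $O(B)$ under $\rho$.

Dilating every coordinate by $S_{s_0}^*$ leaves the law of $J$ unchanged and turns $\rho$ into $\bigotimes_d\rho_{U_d/s_0,\,s_0V_d}$. Under this operator, (5) gives $N$ the mean $B(y_0+O(\gamma))$ and variance $O(B)$. Since $J\le N$, Chebyshev's inequality shows that, under $\rho$,
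$$|N/B-n_0|\le K\gamma,\qquad J/B\le y_0+K\gamma\tag{16}$$
with probability $1-O(1/(\gamma^2B))$.

The function $\Phi$ is uniformly continuous on $\{0\le y\le n\le K\}$. It is nondecreasing in $y$, since $\partial_y\Phi=\frac12\log\frac{n+y+1}{n-y}$. So if $\gamma$ is small enough and $B$ is large, (15) gives
$$\mu_{i,j}\ge e^{-F-\delta B/2}$$
for all pairs $(N,J)=(i,j)$ satisfying (16).

**The design.** Draw $M=\lceil e^{F+3\delta B/4}\rceil$ independent directions $v_l$. Let $\Pi$ project onto the span of all $h_{i,v_l}$ with $i\le i_1:=\lceil(n_0+K\gamma)B\rceil$. Lemma 1, applied in each $\mathcal H_i$, gives
$$\mathbb E\operatorname{tr}\big((I-\Pi)\rho\big)\le O\big(1/(\gamma^2B)\big)+e^{-\delta B/4}<\varepsilon'/2$$
for large $B$. Fix directions that achieve this bound. The vectors $h_{i,v_l}$ are multiples of derivatives of $z\mapsto e_{zv_l}$ at zero, so finite differences use $i_1+1$ real atoms per direction. This proves the claim and Theorem 1. ∎

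## 5 Proofs of Theorems 2 and 3

### 5.1 Reduction to one Gaussian factor

Write $B_p=\sum_{l\le Q_p}\beta_l\beta_l^*$. We may realize
$$f_p(x)=\sum_l\big(\phi_p(x)^\top\beta_l\big)f_{pl}(x),$$
where the $f_{pl}$ are independent with kernel $k_{\rm LSG}(\gamma_p\circ x,\gamma_p\circ x')$. Each $\hat f_p(\omega)$ is a combination of the values $\hat f_{pl}(\omega-\mu_{pq})$. Revealing all these values can only increase the explained variance, and it gives every copy $f_{pl}$ the same set of at most $m_pQ_p$ frequencies. When the Gaussian factor has the form (1), it follows that
$$\operatorname{Var}\big(\mathbb E[f_p(x)\mid\mathbf u]\big)\le k_p(x,x)\,\|\Pi_p\psi_x\|^2,\tag{17}$$
where $\Pi_p$ projects onto the span of at most $m_pQ_p$ atoms. By independence, explained variances add over $p$.

### 5.2 Proof of Theorem 2

Let $\pi_p$ be the share of $\mathbb E_xk(x,x)$ due to component $p$, and let $r_p$ be the explained share of that component. Then $r=\sum_p\pi_pr_p$.

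Weight the law of $x-x_p$ by the squared envelope of component $p$. The result is Gaussian with variances $\tau_d^2$ and some mean. So the corresponding operator $\rho_p=\mathbb E\,\psi_x\psi_x^*$ is the operator of Section 1 conjugated by a modulation. Call its exponents $F^{(p)}$ and $H^{(p)}$. By the corollary and compactness of the parameter range,
$$F^{(p)}-H^{(p)}\ge4\gamma D$$
for some $\gamma=\gamma(C)>0$.

The remaining weight $\phi_p(x)^\top B_p\overline{\phi_p(x)}$ varies over $x$ by a factor of at most the condition number of $B_p$. Including it therefore changes explained and unexplained shares by a factor of at most $e^{o(D)}$.

Call $p$ *reachable* if $F^{(p)}\le\log m+\gamma D$. If $p$ is not reachable, then $m_pQ_p\le\exp(F^{(p)}-\gamma D/2)$ for large $D$. So (17) and (3) give $r_p\le e^{-c_1D}$, and
$$r\le\sum_{p\ \rm reachable}\pi_p+e^{-c_1D}.$$
Here and below, the constants $c_i>0$ depend only on $C$.

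For reachable $p$, take the eigenvectors of $\rho_p$ with eigenvalue at least $e^{-H^{(p)}-\gamma D}$. There are at most $me^{-2\gamma D}$ of them, and by (8) they miss a share of at most $e^{-c_2D}$. Use the corresponding functionals of every copy $f_{pl}$. This gives at most
$$m_1=me^{-2\gamma D}\sum_pQ_p$$
Gaussian variables, which together explain at least $r-e^{-c_3D}$.

In the Hilbert space spanned by all the copies, let $\Omega=\mathbb E_xf(x)f(x)^*/\mathbb E_xk(x,x)$. We have shown that its $\lfloor m_1\rfloor$ largest eigenvalues sum to at least $r-e^{-c_3D}$. Also $\Omega=\mathbb E\,vv^*$ for $v=f(x)/\sqrt{k(x,x)}$, when the input law is weighted by $k(x,x)$. By (7), some $m_2=\lceil me^{-\gamma D}\rceil$ points explain at least
$$r-e^{-c_3D}-m_1/m_2\ \ge\ r-e^{-c_3D}-e^{-\gamma D+o(D)}.$$
Any positive $c<\min(c_3,\gamma)$ works. ∎

### 5.3 Proof of Theorem 3

For each component, a linear change of input variables removes $\gamma_p$ and diagonalizes $\Sigma_1$ and $\Sigma_2$ simultaneously. It maps Fourier samples to multiples of Fourier samples. The Gaussian factor then has the form (1), and the numbers $1+2L_d^2/\ell_d^2$ are the eigenvalues $U_d$ of $4\Sigma_1^{-1}\Sigma_2$.

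The vector $\psi_x$ is a modulation of $\psi_0$, and $\psi_0\psi_0^*=\bigotimes_d\rho_{U_d,1/U_d}$. For these parameters, $A_d=2\sqrt{U_d}/(1+U_d)$. So (14) gives
$$\|\Pi_p\psi_x\|^2\le m_pQ_p\prod_d\frac{2\sqrt{U_d}}{1+U_d}$$
for every $x$. Insert this into (17) at the point $x-x_p$ and sum over $p$. ∎
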